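# The Ergodicity Threshold of the Glauber Dynamics for Competing Interactions on Trees of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising spins on a regular tree of degree $D+1$ are coupled with strength $\beta a_kD^{-k}$ at distance $k\le R$. The $a_k$ have arbitrary signs, and there is no external field. We show that, as $D\to\infty$, the ergodicity threshold of the heat bath dynamics is $\beta_*=1/\max_{|z|=1}\operatorname{Re}P(z)$, where $P(z)=\sum a_kz^k$. For fixed $\beta$ and all sufficiently large $D$, the dynamics is exponentially ergodic if $\beta<\beta_*$, and it has a non-constant periodic law if $\beta>\beta_*$. This threshold need not be an equilibrium one. For $P(z)=z-z^2$ it is $8/9$, while the limiting threshold for uniqueness of the Gibbs state is $1$. For other $P$, the ratio of the two is arbitrarily small. The main tool applies to any symmetric network with bounded total coupling per site and small individual couplings: at a fixed time, the Dobrushin coefficient of the dynamics is close to that of the mean field flow.

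## 1. Introduction and Results

Let $V$ be a countable set of sites, each carrying a spin $S_v=\pm1$, with formal Hamiltonian
$$H(S)=-\frac12\sum_{v,w}J_{vw}S_vS_w. \tag{1.1}$$
The matrix $J$ is symmetric, vanishes on the diagonal, and includes the inverse temperature. In the Glauber (heat bath) dynamics, the spin at $v$ is redrawn at rate $r_v$ with mean $\tanh h_v$, where $h_v=\sum_wJ_{vw}S_w$. Unless stated otherwise, $r_v=1$. The semigroup $W_t$ has the generator
$$LF=\sum_vr_v(\tanh h_v-S_v)\nabla_vF,\qquad \nabla_vF=\tfrac12\big(F|_{S_v=1}-F|_{S_v=-1}\big). \tag{1.2}$$
Every Gibbs state of $H$ is reversible for $W_t$, whatever the rates [2, Section IV.2].

For continuous $F$, define
$$\delta_vF=\sup|\nabla_vF|,\qquad |||F|||=\sum_v\delta_vF,\qquad |||W_t|||=\sup_{|||F|||\le1}|||W_tF|||. \tag{1.3}$$
The last quantity is the Dobrushin coefficient of $W_t$. We call the dynamics *exponentially ergodic*, with rate $\lambda>0$, if $|||W_t|||\le Ce^{-\lambda t}$. There is then a single stationary measure $\mu$, and $\sup|W_tF-\mu(F)|\le2Ce^{-\lambda t}|||F|||$.

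Koch [1] studied networks made of a fixed number of large blocks of spins. Near a nondegenerate minimum of the free energy, he found that the block averages relax at rates given by the eigenvalues of a matrix $B$. This matrix is a positive diagonal matrix times the Hessian of the free energy. In that setting, therefore, the equilibrium theory decides which states attract. We ask what replaces this conclusion in an infinite network, where each site sees its own mean field and the number of its inputs is large but fixed.

For ferromagnets, ergodicity is equivalent to uniqueness of the Gibbs state [2, Section IV.2]. When excitatory and inhibitory couplings compete, the standard criterion is Dobrushin's, $\sup_v\sum_w|J_{vw}|<1$, which ignores the signs. The spectral conditions of [3,4] use the signs, but they give functional inequalities, and a spectral gap does not decide the question (see Remark 2). We obtain the exact answer for the following class.

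**Assumption (A1).** *$V$ is the regular tree of degree $D+1$. If $v$ and $w$ are at distance $k\in\{1,\dots,R\}$, then $J_{vw}=\beta a_kD^{-k}$. All other couplings vanish. Here $\beta>0$, and the real numbers $a_1,\dots,a_R$ are fixed and not all zero.*

These models are invariant under all automorphisms of the tree and under $S\mapsto-S$. Set
$$P(z)=\sum_{k=1}^Ra_kz^k,\qquad \beta_*=\Big(\max_{|z|=1}\operatorname{Re}P(z)\Big)^{-1}. \tag{1.4}$$
The maximum is positive, since $P(0)=0$. Below, "for large $D$" means for all $D\ge D_0$, where $D_0$ depends on $P$, $\beta$ and the other parameters named in the statement.

**Theorem 1.1.** *Assume (A1).*

*(a) If $\beta<\beta_*$ and $0<\lambda<1-\beta/\beta_*$, then for large $D$ the dynamics is exponentially ergodic with rate $\lambda$.*

*(b) If $\beta>\beta_*$, then for large $D$ there is a probability measure $\nu$ such that $t\mapsto\nu W_t$ is periodic and not constant. Its average over a period is a stationary measure which is not a Gibbs state.*

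The equilibrium theory obeys different conditions.

**Theorem 1.2.** *Assume (A1).*

*(a) Suppose that, for some $\alpha\in(-1,1)$,*
$$\operatorname{Re}\frac{1-\beta P(z)}{1-\alpha z}>0\qquad\text{whenever }|z|=1. \tag{1.5}$$
*Then for large $D$ the Gibbs state is unique. In fact, the dynamics is exponentially ergodic for suitable rates $r_v\ge1$, whose values lie in a finite set independent of $D$.*

*(b) If $1-\beta P$ has a zero in the open unit disk and none on the unit circle, then for large $D$ there are several Gibbs states.*

For $\alpha=0$, condition (1.5) says that $\beta<\beta_*$. Other values of $\alpha$ can reach further.

**Corollary 1.3.** *Assume (A1).*

*(a) Let $P(z)=z-z^2$. Then $\beta_*=8/9$. For large $D$, the Gibbs state is unique if $\beta<1$, and not unique if $\beta>1$.*

*(b) For every $\eta>0$ there is a $P$ with $\beta_*<\eta$ such that, for each $\beta<1$, the Gibbs state is unique for large $D$.*

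Thus the model with ferromagnetic nearest neighbor and antiferromagnetic second neighbor couplings has a purely dynamical transition. For $8/9<\beta<1$ and large $D$, it has one Gibbs state and satisfies detailed balance, yet it can oscillate forever. Dobrushin's criterion covers only $\beta<1/2$ here.

The equilibrium phases of closely related models were studied in [5,6], and the value $\beta=1$ is the one suggested by the infinite coordination recursion of [6]. On $\mathbb Z$ and $\mathbb Z^2$, all stationary measures of finite range stochastic Ising models are Gibbs states [7]. The closest published precedent for Theorem 1.1(b) that we know is due to Lammers and Toninelli [8]. They construct a non-reversible stationary state on a tree, at low temperature, with non-uniform couplings that single out a direction.

The ergodicity statements rest on a limit theorem which makes no reference to geometry.

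**Assumption (A2).** *For all $v$ and $w$, we have $\sum_w|J_{vw}|\le a$, $\ 1\le r_v\le a$, and $|J_{vw}|\le\varepsilon\le1$.*

Given a configuration $S$, consider the mean field equation (compare [1, Remark 2]) and its linearization:
$$\dot x_v=r_v\big(\tanh(Jx)_v-x_v\big),\qquad x(0)=S, \tag{1.6}$$
$$\dot\Phi=r(QJ-\mathrm I)\Phi,\qquad\Phi(0)=\mathrm I. \tag{1.7}$$
Here $r$ and $Q$ are diagonal, with entries $r_v$ and $q_v(t)=1-\tanh^2(Jx(t))_v$. The Dobrushin coefficient of this flow is
$$\Lambda(t)=\sup_v\sum_w\sup_S|\Phi_{vw}(t)|. \tag{1.8}$$

**Theorem 1.4.** *Under (A2), we have $\big|\,|||W_t|||-\Lambda(t)\big|\le C\sqrt\varepsilon$, where $C$ depends only on $a$ and $t$.*

In (1.8), absolute values are taken only after the flow has run, so cancellations between couplings are kept. Since $|||W_t|||$ is submultiplicative, a bound at one time controls all later times, with $\varepsilon$ fixed. As a by-product, we obtain ergodicity up to the mean field critical point for Kac interactions of arbitrary sign.

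**Corollary 1.5.** *Let $f$ be a real, even, continuous function of compact support on $\mathbb R^d$, with $\sup_k\int f(x)\cos(k\cdot x)\,dx<1$. On $\mathbb Z^d$, let $J_{vw}=\gamma^df(\gamma(v-w))$ for $v\ne w$. Then the dynamics is exponentially ergodic for all sufficiently small $\gamma>0$.*

**Remarks.**

1) On the tree, nearly all of the field at a site comes from sites further from the origin. To leading order, a small magnetization $z^le^{-bt}$ at distance $l$ solves (1.6) if $b=1-\beta P(z)$. This is the analogue of Koch's matrix $B$, and bounded profiles allow any complex $z$ with $|z|\le1$. Static profiles require $b=0$, while oscillations require only $\operatorname{Re}b=0$. On $\mathbb Z^d$, the symmetry of $J$ makes the corresponding symbol real.

2) The transition is invisible in $L^2$. Assume (A1), let $D$ be large, and suppose that the Gibbs state $\mu$ is unique. Lemma 2.1(b) passes to $\mu$ through finite volumes. Together with (2.1), it gives $\operatorname{Var}_\mu(W_tF)\le C_Fe^{-t}$ for local $F$. The spectral gap is therefore at least $1/2$, also when $\beta>\beta_*$.

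3) We prove nothing at $\beta=\beta_*$ or for small $D$, and $D_0$ is not uniform as $\beta\to\beta_*$. The two conditions in Theorem 1.2 are not claimed to be complementary for general $P$. No converse is claimed for Corollary 1.5.

## 2. Proofs

Write $K_{vw}=|J_{vw}|$ and $\tau_v=\tanh h_v$. Inequalities and absolute values of vectors and matrices are meant entrywise. Under (A2), the matrix $K$ has norm at most $a$ on every $\ell^p$.

We use some standard facts [2, Section I.3]. The continuous functions with $|||F|||<\infty$ lie in the domain of $L$, are preserved by $W_t$, and satisfy
$$\delta(W_tF)\le e^{t(K-\mathrm I)r}\,\delta F\le e^{atK}\,\delta F. \tag{2.1}$$
Indeed, if two copies are updated with the same randomness, their vector $p$ of disagreement probabilities obeys $\dot p\le r(K-\mathrm I)p$. The same argument applies to a finite system in time dependent external fields. We also have
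$$\Gamma(F):=L(F^2)-2FLF=2\sum_wr_w(1-S_w\tau_w)(\nabla_wF)^2. \tag{2.2}$$

Until the end of the proof of Theorem 1.4, we assume (A2), fix a time $T$, and let $C$ denote constants depending only on $a$ and $T$. The process $S(t)$ and the solution of (1.6) start from the same fixed configuration.

**Lemma 2.1.** *(a) For $t\le T$ and every $v$, we have $\mathbb E\,|h_v(S(t))-(Jx(t))_v|\le C\sqrt\varepsilon$.*

*(b) If $r\equiv1$ and $\|K\|_{\ell^2\to\ell^2}\le1/2$, then $\operatorname{Var}F(S(t))\le4\|\delta F\|_2^2$ for all $t\ge0$. This also holds for a finite system in continuous time dependent fields.*

**Proof.** By Dynkin's formula, (2.1) and (2.2),
$$\operatorname{Var}F(S(t))=\int_0^t\mathbb E\,\Gamma(W_{t-s}F)(S(s))\,ds\le4\sup_vr_v\int_0^t\big\|e^{s(K-\mathrm I)r}\delta F\big\|_2^2\,ds.$$
This gives (b). With time dependent fields, replace $W_{t-s}$ by the transition operator from $s$ to $t$.

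Since $\|\delta h_v\|_2^2\le a\varepsilon$, we also get $\operatorname{Var}h_v(S(t))\le C\varepsilon$ for $t\le T$. The means $\mathbb ES_v(t)$ therefore satisfy (1.6) up to an error $C\sqrt\varepsilon$, uniformly in $v$. By Gronwall's inequality in $\ell^\infty$, they differ from $x_v(t)$ by at most $C\sqrt\varepsilon$. This proves (a). ∎

The next lemma is the key step. It shows that the discrete gradient of an arbitrary observable is transported by the mean field Jacobian.

**Lemma 2.2.** *If $|||F|||<\infty$, then*
$$\sum_v\sup_S\Big|\nabla_vW_TF(S)-\sum_w\Phi_{wv}(T)\,(W_T\nabla_wF)(S)\Big|\le C\sqrt\varepsilon\,|||F|||. \tag{2.3}$$

**Proof.** For $0\le s\le T$, let $g_v(s)=\nabla_vW_{T-s}F$. Put $b=e^{aTK}\delta F$ and $b'=b+Kb$. These vectors do not depend on the initial configuration, and $\sum_vb'_v\le C|||F|||$. By (2.1),
$$|g_v|\le b_v,\qquad|\nabla_wg_v|=|\nabla_vg_w|\le b_w.$$
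The second bound justifies the use of Dynkin's formula for $g_v$ and $g_v^2$.

Apply $\nabla_v$ to (1.2), using the product rule $\nabla_v(FG)=F\nabla_vG+G\nabla_vF-2S_v\nabla_vF\,\nabla_vG$. The result is
$$(\partial_s+L)g_v=r_vg_v-\sum_wr_w(\nabla_v\tau_w)\big(g_w-2S_v\nabla_wg_v\big). \tag{2.4}$$
Since $|\nabla_v\tau_w|\le K_{vw}$, the right side is bounded by $Cb'_v$.

The second differences in (2.4) need not be small pointwise, but they are small along the process. Apply Dynkin's formula to
$$(\partial_s+L)g_v^2=2g_v(\partial_s+L)g_v+\Gamma(g_v).$$
As $1-S_w\tau_w\ge1-\tanh a$, we find
$$\int_0^T\mathbb E\sum_w(\nabla_wg_v)^2\,ds\le C\int_0^T\mathbb E\,\Gamma(g_v)\,ds\le C(b'_v)^2,$$
where the functions are evaluated at $(s,S(s))$. Since $\sum_wK_{vw}^2\le a\varepsilon$, the Cauchy–Schwarz inequality yields
$$\int_0^T\mathbb E\sum_wK_{vw}|\nabla_wg_v|\,ds\le C\sqrt\varepsilon\,b'_v. \tag{2.5}$$

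By the mean value theorem, $\nabla_v\tau_w=J_{vw}(1-\tanh^2h')$ for some $h'$ within $2\varepsilon$ of $h_w$. Lemma 2.1(a) then gives
$$\mathbb E\,|\nabla_v\tau_w-J_{vw}q_w(s)|\le C\sqrt\varepsilon\,K_{vw}.$$
Let $m_v(s)=\mathbb E\,g_v(s,S(s))$. Taking expectations in (2.4), we obtain
$$\dot m=(\mathrm I-JQ)\,r\,m+e,\qquad\int_0^T|e_v(s)|\,ds\le C\sqrt\varepsilon\,b'_v.$$
The homogeneous part is the adjoint of (1.7). Hence
$$m_v(0)=\sum_w\Phi_{wv}(T)m_w(T)-\int_0^T\sum_w\Phi_{wv}(s)e_w(s)\,ds.$$
Since $|\Phi(s)|\le e^{aTK}$, the last term is bounded by $C\sqrt\varepsilon\,(e^{aTK}b')_v$, for every initial configuration. Summing over $v$ proves (2.3). ∎

**Proof of Theorem 1.4.** Since $|W_T\nabla_wF|\le\delta_wF$, the bound (2.3) gives $|||W_T|||\le\Lambda(T)+C\sqrt\varepsilon$. The choice $F=S_w$ gives $|||W_T|||\ge\sum_v\sup_S|\Phi_{wv}(T)|-C\sqrt\varepsilon$. Now take the supremum over $w$. ∎

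We turn to the estimate of $\Lambda$. The Lyapunov function used below is of a type familiar from the stability theory of deterministic neural networks [9]. For a probability vector $\pi$ on $V$, write $\langle f,g\rangle_\pi=\sum_v\pi_vf_vg_v$.

**Lemma 2.3.** *Assume (A2) with $r\equiv1$. Let $J=A+E$, where $|A|\le K$, and the row sums of $|E|$ are at most $\eta\le1$. Suppose there are $p\in(0,1)$ and $C_0$ such that every site $o$ has a probability vector $\pi$ with*
$$|A_{ow}|\le C_0\pi_w\ \text{ for all }w,\qquad\langle f,Af\rangle_\pi\le p\|f\|_\pi^2\ \text{ for all bounded real }f. \tag{2.6}$$
*Then $\Lambda(t)\le Ce^{-(1-p-C\eta)t}$ for all $t\ge0$, where $C$ depends only on $a$, $p$ and $C_0$.*

**Proof.** Put $c=1-p$. Suppose that $\dot y=(A-\mathrm I)y$ and $|y(0)|\le1$. By (2.6), we have $\|y(t)\|_\pi\le e^{-ct}$, and hence $|(Ay)_o|\le C_0e^{-ct}$. It follows that $|y_o(t)|\le Ce^{-ct}$. Thus the row sums of $|e^{t(A-\mathrm I)}|$ are at most $Ce^{-ct}$.

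Now let $x$ solve (1.6), and set $u=Ax$ and $g=\tanh u$. Then $\dot x=-x+g+e$ with $|e|\le\eta$. We have
$$g_v^2\le g_vu_v,\qquad\tfrac12g_v^2\le\ln\cosh u_v\le g_vu_v.$$
So $U=\sum_v\pi_v\ln\cosh u_v$ satisfies
$$\dot U=\langle g,-u+Ag+Ae\rangle_\pi\le-c\langle g,u\rangle_\pi+a\eta\le-cU+a\eta.$$
It follows that $\|g\|_\pi\le C(e^{-ct/2}+\sqrt\eta)$. The equation for $x$ gives a bound of the same form for $\|x\|_\pi$, and the first part of (2.6) then gives one for $|(Jx)_o|$. Therefore
$$1-q_o(t)\le C(e^{-ct}+\eta),$$
for every site $o$ and every initial configuration.

Consequently $|QJ-A|\le C(e^{-ct}+\eta)K+|E|$. Insert this into
$$\Phi(t)=e^{t(A-\mathrm I)}+\int_0^te^{(t-s)(A-\mathrm I)}(QJ-A)\Phi(s)\,ds.$$
Take the supremum over $S$ in each entry, and then sum along rows. This gives
$$e^{ct}\Lambda(t)\le C+C\int_0^t(e^{-cs}+\eta)\,e^{cs}\Lambda(s)\,ds.$$
The claim follows from Gronwall's inequality. ∎

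**Proof of Corollary 1.5.** Assumption (A2) holds with $a$ fixed and $\varepsilon=O(\gamma^d)$. Regard vectors in $\ell^2(\mathbb Z^d)$ as functions that are constant on cubes of side $\gamma$. By uniform continuity of $f$, the quadratic form of $J$ differs by $o(1)$ in norm from that of convolution with $f$. Hence there is a $p'\in(0,1)$ such that $\langle y,Jy\rangle\le p'\|y\|_2^2$ for all small $\gamma$.

Take $\pi_w$ proportional to $e^{-2\theta\gamma|w-o|}$. The matrix $\pi^{1/2}J\pi^{-1/2}$ differs from $J$ entrywise by at most $C\theta K$. For a small fixed $\theta$, condition (2.6) therefore holds with $A=J$, with some $p<1$, and with $C_0$ independent of $\gamma$. Lemma 2.3 gives a time $T$, independent of $\gamma$, with $\Lambda(T)\le1/4$. By Theorem 1.4, $|||W_T|||\le1/2$ for small $\gamma$. Submultiplicativity and (2.1) finish the proof. ∎

From now on we assume (A1), and we absorb $\beta$ into $P$. Constants do not depend on $D$. The row sums of $K$ are at most $2\sum|a_k|$, and $\varepsilon=O(1/D)$. The adjacency matrix of the tree has $\ell^2$ norm $2\sqrt D$, so
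$$\|K\|_{\ell^2\to\ell^2}\le\sum_k|a_k|\big(2/\sqrt D\big)^k\le\tfrac12\qquad\text{for large }D. \tag{2.7}$$

Fix an end of the tree, so that each site has one parent and $D$ children. Let $(Mf)_v$ be the average of $f$ over the children of $v$. Among the sites at distance $k$ from $v$, exactly $D^k$ are descendants and $D^{k-1}$ are not. Hence
$$J=A+E,\qquad A=P(M),\qquad\sum_w|E_{vw}|\le C/D. \tag{2.8}$$

Given a site $o$ and $\rho\in(0,1)$, let $\pi_w=(1-\rho^2)\rho^{2l}D^{-l}$ if $w$ lies $l\ge0$ generations below $o$, and let $\pi_w=0$ otherwise. Then
$$\pi(Mf)\le\rho^{-2}\pi(f)\qquad\text{for }f\ge0. \tag{2.9}$$
By Jensen's inequality, $M$ has norm at most $1/\rho$ on $L^2(\pi)$. Let $\varphi$ be analytic near the disk $|z|\le1/\rho$, with real Taylor coefficients. Von Neumann's inequality [10] states that $\|\varphi(M)\|\le\max_{|z|=1/\rho}|\varphi(z)|$. Apply it to $e^{t\varphi}$ and differentiate at $t=0$. For real $f$, this gives
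$$\langle f,\varphi(M)f\rangle_\pi\le\max_{|z|=1/\rho}\operatorname{Re}\varphi(z)\cdot\|f\|_\pi^2. \tag{2.10}$$

**Proof of Theorem 1.1(a).** Choose $\rho$ so close to $1$ that $p=\max_{|z|=1/\rho}\operatorname{Re}P(z)$ is less than $1-\lambda$. By (2.8) and (2.10), Lemma 2.3 applies with $\eta=C/D$. So there is a $T$ such that $\Lambda(T)\le\frac12e^{-\lambda T}$ for all large $D$. Theorem 1.4 then gives $|||W_T|||\le e^{-\lambda T}$ for large $D$, and the assertion follows as before. ∎

Next we construct the periodic laws. For $\omega>0$, let $X_\omega$ be the space of continuous real functions with $f(t+\pi/\omega)=-f(t)$, with the supremum norm. Let $X_0$ be the space of constants. In both cases, set $\Sigma_\omega=\{1+im\omega:m\text{ odd}\}$.

**Lemma 2.4.** *Let $\omega\ge0$. Suppose that $P$ maps some point of the open unit disk into $\Sigma_\omega$, but no point of the unit circle. Then for large $D$ there are a probability measure $\nu$ and a site $v$ such that $t\mapsto\nu(W_tS_v)$ agrees, for $t\ge0$, with a nonzero element of $X_\omega$. If $\omega>0$, then $\nu W_{\pi/\omega}$ is the image of $\nu$ under $S\mapsto-S$. If $\omega=0$, then $\nu$ is a Gibbs state.*

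**Proof.** We drive a large ball from its boundary, and tune the amplitude by a shooting argument of Ważewski type.

*The linear recursion.* Let $Gf(t)=\int_0^\infty e^{-s}f(t-s)\,ds$. On $X_\omega^R$, define
$$\Theta(y_1,\dots,y_R)=\Big(G\sum_ka_ky_k,\ y_1,\dots,y_{R-1}\Big). \tag{2.11}$$
The operator $G$ is compact, and hence so is $\Theta^R$. The nonzero spectrum of $\Theta$ therefore consists of isolated eigenvalues. The equation $\Theta y=z^{-1}y$ says that $y_k=z^{k-1}y_1$ and $P(z)Gy_1=y_1$. By Fourier expansion, it has a nonzero complex solution exactly when $P(z)\in\Sigma_\omega$.

Thus $\Theta$ has spectrum outside the unit circle, and none on it. There is then a real invariant splitting $y=y^u+y^s$, with a nontrivial unstable part. There are also a $\theta\in(0,\frac12)$ and an equivalent norm $\|y\|=\max(\|y^u\|,\|y^s\|)$ such that
$$\|\Theta y^u\|\ge(1+2\theta)\|y^u\|,\qquad\|\Theta y^s\|\le(1-2\theta)\|y^s\|. \tag{2.12}$$
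None of this depends on $D$.

*The driven ball.* Consider the dynamics in the ball of radius $n\ge R$ about a site $o$. Replace each spin at distance $n+k$ by the real number $y_k(t)$, where $y\in X_\omega^R$ and $|y_k|\le1$. This finite chain has positive flip rates, so it has a unique periodic law $\nu^n_t$, which is stationary if $\omega=0$. The law depends continuously on $y$, and it is the limit of the laws started from a fixed configuration in the remote past.

By uniqueness, $\nu^n_t$ is invariant under the automorphisms fixing $o$. For the same reason, if $\omega>0$, a time shift by $\pi/\omega$ acts on it as the spin flip.

Let $x_l(t)$ be the mean spin at distance $l\le n$, and put $x_{n+k}=y_k$. These functions lie in $X_\omega$. For $v$ at distance $l\le n$, we have $x_l=G(\mathbb E\tanh h_v)$. Counting sites as in (2.8), and using Lemma 2.1(b) with (2.7), we get
$$\mathbb Eh_v=\sum_ka_kx_{l+k}+O(1/D),\qquad\operatorname{Var}h_v=O(1/D).$$
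Hence the vectors $\xi_l=(x_l,\dots,x_{l+R-1})$ satisfy
$$\|\xi_l-\Theta\xi_{l+1}\|\le C\big(\|\xi_{l+1}\|^3+D^{-1/2}\big),\qquad0\le l\le n, \tag{2.13}$$
with $C$ independent of $n$. Choose $\kappa>0$ small and then $D$ large, so that $C(\kappa^3+D^{-1/2})\le\theta\kappa$, and so that $\|y\|\le\kappa$ implies $|y_k|\le1$.

*Tuning.* Fix an unstable vector $y^*$ of norm $\kappa$, and take $y=sy^*$ with $0\le s\le1$. The quantity $\max_{0\le l\le n+1}\|\xi_l\|$ is continuous in $s$. It vanishes at $s=0$ by spin flip symmetry, and it is at least $\kappa$ at $s=1$. Choose $s$ so that it equals $\kappa$.

By (2.12) and (2.13), all stable parts have norm at most $(1-\theta)\kappa$. So $\|\xi_l^u\|=\kappa$ for some $l$. If $l\ge1$, then $\|\xi^u_{l-1}\|\ge(1+\theta)\kappa$, which is impossible. We conclude that $\|\xi_0\|=\kappa$, for every $n$.

*The limit.* Let $\nu$ be a weak limit of $\nu_0^n$ along a subsequence. Couple the driven and the infinite dynamics with the same randomness. The probability that a disagreement travels from the boundary to a fixed finite set by time $t$ tends to zero as $n\to\infty$. Therefore $\nu^n_t\to\nu W_t$ for each $t\ge0$.

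The mean spins have time derivatives bounded by $2$, so they converge uniformly over a period. Hence $\|\xi_0\|=\kappa$ holds in the limit, and some mean spin is nonzero. The spin flip relation also passes to the limit. If $\omega=0$, then $\nu^n_0$ is a finite volume Gibbs measure with fields near the boundary, so $\nu$ is a Gibbs state. ∎

**Proof of Theorem 1.1(b).** The image of the open unit disk under $P$ is open, connected, and invariant under conjugation. It contains $0$ and a point with real part larger than $1$. So it contains $1+i\omega$ for all $\omega$ in some open interval of positive numbers.

The non-constant trigonometric polynomial $\operatorname{Re}P(e^{i\vartheta})$ takes the value $1$ only finitely often in a period. All but countably many of these $\omega$ therefore satisfy the hypothesis of Lemma 2.4. Fix one of them. Then $\nu W_t$ has period $t_0=2\pi/\omega$ and is not constant.

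Its time average $\bar\nu$ is stationary. Suppose that $\bar\nu$ were a Gibbs state. Then $W_t$ would be a self-adjoint contraction semigroup on $L^2(\bar\nu)$, so $W_tS_v$ would converge in that space as $t\to\infty$. For $0<s<t_0$, the measure $\nu'=\int_0^s\nu W_t\,dt$ is bounded by $t_0\bar\nu$. Thus $\nu'(W_tS_v)$ would converge as well. But for small $s$, this function of $t$ is a nonzero element of $X_\omega$, a contradiction. ∎

**Proof of Theorem 1.2(b).** Lemma 2.4 with $\omega=0$ gives a Gibbs state with a nonzero mean spin. Its image under $S\mapsto-S$ is a different Gibbs state. ∎

It remains to prove Theorem 1.2(a), so assume (1.5). Choose $\rho<1$ with $\rho^2\ge|\alpha|$, such that $\varphi(z)=(1-P(z))/(1-\alpha z)$ satisfies $\operatorname{Re}\varphi\ge c>0$ on the circle $|z|=1/\rho$. By the minimum principle, the same bound holds inside this circle. In particular, $P\ne1$ on the closed unit disk.

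We first show that approximate static solutions are small. The factor $1-\alpha z$ plays the role of a Zames–Falb multiplier [11].

**Lemma 2.5.** *Let $x\in[-1,1]^V$. Suppose that $|x_w-\tanh(Ax)_w|\le\eta$ at all sites $w$ lying $0,1,\dots,n-1$ generations below $o$. Then $|x_o|\le C(\eta+\rho^n)$.*

**Proof.** Put $u=Ax$, $g=\tanh u$ and $y=u-g$. Then $\|x-g\|_\pi\le\eta+2\rho^n$.

Let $\Psi(s)=\int_0^s(\tanh^{-1}t-t)\,dt$ on $(-1,1)$, and let $\Psi^*$ be its Legendre transform. Both functions are even, convex and nonnegative. Young's inequality gives $|y_vg_w|\le\Psi^*(y_v)+\Psi(g_w)$, and for $v=w$ the right side equals $y_vg_v$. By (2.9),
$$|\langle y,Mg\rangle_\pi|\le\pi(\Psi^*(y))+\rho^{-2}\pi(\Psi(g))\le\rho^{-2}\langle y,g\rangle_\pi.$$
Hence $f=(\mathrm I-\alpha M)g$ satisfies $\langle y,f\rangle_\pi\ge0$.

On the other hand, $y=A(x-g)-\varphi(M)f$. Applying (2.10) to $-\varphi$, we get
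$$c\|f\|_\pi^2\le\langle\varphi(M)f,f\rangle_\pi\le\langle A(x-g),f\rangle_\pi\le C\|x-g\|_\pi\|f\|_\pi.$$
Since $\|\alpha M\|\le\rho$, we also have $\|g\|_\pi\le C\|f\|_\pi$. Thus $\|x\|_\pi\le C\|x-g\|_\pi$. The claim follows because $\pi_o=1-\rho^2$. ∎

We now choose rates under which most sites are much faster than their children. Let $N>R+1$ and $B\ge2$ be integers. Give each site an index $\iota(v)\in\{0,\dots,N-1\}$ which increases by one, modulo $N$, from child to parent. Set
$$r_v=B^{\iota(v)}. \tag{2.14}$$
In the next two lemmas, constants do not depend on $N$ or $B$ unless this is indicated.

**Lemma 2.6.** *Let $\eta_0>0$. If $N$ and $B$ are large enough, then there is a $T_0$ such that, for all $D\ge B$, every solution of (1.6) with the rates (2.14) satisfies $\sup_v|x_v(t)|\le\eta_0$ for $t\ge T_0$.*

**Proof.** Suppose that $\iota(v)\ge R$. Then $(Ax)_v$ involves only sites with rates at most $r_v/B$, so its time derivative is bounded by $Cr_v/B$. Integrating (1.6) and using (2.8), we find for $t\ge1$ that
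$$|x_v-\tanh(Ax)_v|\le2e^{-r_vt}+C/B+C/D\le C/B.$$
Lemma 2.5 now gives
$$|x_v(t)|\le C\big(B^{-1}+\rho^{\iota(v)}\big),\qquad t\ge1. \tag{2.15}$$
After enlarging $C$, this holds for $\iota(v)<R$ as well. Choose $\iota_0$ with $C\rho^{\iota_0}\le\eta_0/2$. For large $B$, the bound (2.15) settles all sites of index at least $\iota_0$.

For the remaining sites, take $N\ge\iota_0+R$. Let $s_j(t)$ be the supremum of $|x_v(t')|$ over $t'\ge t$, and over all sites with $\iota(v)\le j$ or $\iota(v)\ge N-R$. By (2.15), $s_{-1}(1)\le C(B^{-1}+\rho^N)$. If $\iota(v)=j$, then $(Ax)_v$ involves only sites counted in $s_{j-1}$. Since $r_v\ge1$, it follows that
$$s_j(t+\ln B)\le Cs_{j-1}(t)+C/B.$$
Apply this $\iota_0$ times, and put $T_0=1+\iota_0\ln B$. We obtain $s_{\iota_0-1}(T_0)\le C'(B^{-1}+\rho^N)$, where $C'$ depends on $\iota_0$ but not on $N$ or $B$. This is at most $\eta_0$ if $N$ and $B$ are large. ∎

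On $\mathbb R^R$, define
$$\Theta_q(y_1,\dots,y_R)=\Big(q\sum_ka_ky_k,\ y_1,\dots,y_{R-1}\Big).$$
As in Lemma 2.4, the nonzero eigenvalues of $\Theta_1$ are the reciprocals of the roots of $P=1$. So its spectral radius is less than one. Fix a norm, and numbers $\sigma,q_0\in(0,1)$, such that $\|\Theta_q\|\le\sigma$ for all $q\in[q_0,1]$.

Consider a descending path $v_0,\dots,v_m$, write $r_l=r_{v_l}$, and let
$$\dot y_l=r_l\big(q_l(t)u_l-y_l\big),\qquad u_l=\sum_ka_ky_{l+k},\qquad0\le l\le m. \tag{2.16}$$
Here $y_l\equiv0$ for $l>m$, while $y_m(0)=1$ and $y_l(0)=0$ for $l<m$. Let $c_m(t)$ be the supremum of $|y_0(t)|$ over all such paths, and over all continuous $q_l$ with values in $[q_0,1]$. This number does not depend on $D$.

**Lemma 2.7.** *If $N$ is large enough, and $B$ is large enough given $N$, then $\sum_{m\ge0}c_m(t)\to0$ as $t\to\infty$.*

**Proof.** Let $Y_l=(y_l,\dots,y_{l+R-1})$ and $n_l=\sup_t\|Y_l(t)\|$. Then $n_m\le C$. For $l<m$,
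$$y_l(t)=\int_0^tr_le^{-r_l(t-s)}q_l(s)u_l(s)\,ds. \tag{2.17}$$
This gives, with some $C_1\ge1$,
$$n_l\le C_1n_{l+1},\qquad|\dot y_l|\le Cr_ln_{l+1}. \tag{2.18}$$

Suppose that $\iota(v_l)\ge R$ and $l+R<m$. Then $u_l(0)=0$, and (2.18) gives $|\dot u_l|\le Cr_lB^{-1}n_{l+R+1}$. Extend $u_l$ by $0$ and $q_l$ by $1$ to negative times, so that the integral (2.17) runs from $-\infty$. Replacing $u_l(s)$ by $u_l(t)$ in it shows that
$$|y_l(t)-\bar q\,u_l(t)|\le CB^{-1}n_{l+R+1},$$
where $\bar q\in[q_0,1]$ is a weighted average of $q_l$. Consequently
$$n_l\le\sigma n_{l+1}+CB^{-1}n_{l+R+1}. \tag{2.19}$$

Now let $\iota(v_j)=0$, with $N\le j\le m$. To pass from $j$ to $j-N$, use (2.18) for the first $R$ steps and for the last step, and use (2.19) in between. The result is
$$n_{j-N}\le\big(C_1^{R+1}\sigma^{N-R-1}+C_N/B\big)\,n_j\le\tfrac12n_j,$$
if first $N$ and then $B$ is chosen large. Hence $c_m(t)\le C_N2^{-m/N}$ for all $t$.

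For fixed $m$, induction in (2.17), with $r_l\ge1$, gives $c_m(t)\le C_{m,N,B}(1+t)^me^{-t}$. The lemma follows by dominated convergence. ∎

**Proof of Theorem 1.2(a).** Choose $\eta_0$ so that $\sup_v|x_v|\le\eta_0$ implies $q_v\ge q_0$ for all $v$. Fix $N$, $B$ and $T_0$ so that Lemmas 2.6 and 2.7 apply. Then (A2) holds with a constant $a$ independent of $D$, and with $\varepsilon=O(1/D)$.

Let $\Phi'$ be the propagator of (1.7) from time $T_0$ to time $T$. Let $\Phi''$ be the same propagator with $J$ replaced by $A$, keeping $Q$ unchanged. By Duhamel's formula,
$$|\Phi'-\Phi''|\le aT\,e^{aTK}|E|\,e^{aTK}.$$
By (2.8), the row sums of the right side are at most $C_T/D$.

The entry $\Phi''_{vw}$ vanishes unless $w$ lies $m\ge0$ generations below $v$. In that case, let $v=v_0,\dots,v_m=w$ be the connecting path. As functions of $T-T_0$, the quantities $y_l=D^{m-l}\Phi''_{v_lw}$ solve (2.16). By Lemma 2.6, the coefficients $q_l$ lie in $[q_0,1]$. Thus
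$$|\Phi''_{vw}|\le D^{-m}c_m(T-T_0)$$
for every initial configuration. There are $D^m$ such sites $w$. Since $\Phi(T)=\Phi'\,\Phi(T_0)$ and $|\Phi(T_0)|\le e^{aT_0K}$, we obtain
$$\Lambda(T)\le e^{a^2T_0}\Big(\sum_mc_m(T-T_0)+C_T/D\Big).$$

By Lemma 2.7, this is at most $1/4$ if first $T$ and then $D$ is chosen large. Theorem 1.4 gives $|||W_T|||\le1/2$ for large $D$. So the dynamics with the rates (2.14) is exponentially ergodic. Every Gibbs state is stationary for it, and hence there is only one. ∎

**Proof of Corollary 1.3.** We display $\beta$ again.

(a) On the unit circle, put $s=\operatorname{Re}z$. Then $\operatorname{Re}(z-z^2)=1+s-2s^2$, whose maximum is $9/8$. Moreover,
$$\operatorname{Re}\big[(1-\beta P(z))(1-\bar z/2)\big]=(1-\beta)(1-s/2)+2\beta(s-1/2)^2.$$
So (1.5) holds with $\alpha=1/2$ whenever $\beta<1$.

For $\beta>1$, the zeros of $1-\beta P$ have sum $1$ and product $1/\beta$. They are either complex conjugates of modulus $\beta^{-1/2}$, or real numbers in $(0,1)$. In both cases Theorem 1.2(b) applies.

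(b) For $n\ge3$, define $P$ by
$$1-P(z)=(1-z/2)\,F_n(-z^2),\qquad F_n(\zeta)=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\zeta^k.$$
This is a real polynomial with $P(0)=0$. On the unit circle, $\operatorname{Re}F_n$ is the Fejér kernel, which is nonnegative. For $\beta<1$, the function
$$\frac{1-\beta P(z)}{1-z/2}=\frac{1-\beta}{1-z/2}+\beta F_n(-z^2)$$
therefore has positive real part there, and Theorem 1.2(a) applies.

At $z=ie^{-i\pi/n}$, we have $F_n(-z^2)=-i\cot(\pi/n)$. Hence
$$\operatorname{Re}P(z)=1+\tfrac12\cos(\pi/n)\cot(\pi/n),$$
and so $\beta_*\to0$ as $n\to\infty$. ∎
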